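# Weak seminorms, Ekeland's variational principle and the Radon–Nikodým property

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a real Banach space $X$ its weak topology and ask how many of the weighted seminorms in the locally convex form of Ekeland's principle are needed for norm lower semicontinuous functions that are bounded below and have bounded domain. Finitely many suffice if and only if $X$ has the Radon–Nikodým property. A sequence of functionals, with positive weights that tend to zero and are prescribed in advance, suffices if and only if $X$ satisfies a geometric condition in which the weights do not appear. This condition lies strictly between the Radon–Nikodým property and the point of continuity property. The first result rests on the following theorem: every separable Banach space without the Radon–Nikodým property contains a nonempty bounded weakly closed set whose image under every continuous linear surjection onto a finite-dimensional space is open.

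*Keywords:* Ekeland's variational principle; Drop theorem; Weak topology; Radon–Nikodým property; James tree space

## 1. Introduction

Let $(X,\|\ \|)$ be a nonzero real Banach space with closed unit ball $B_X$. In its weak topology $X$ need not be sequentially complete, but it is always locally complete. Its locally lower semicontinuous functions are exactly the norm lower semicontinuous ones. Hence the following extension, due to Qiu, of a theorem of Hamel [9] applies to it.

**Theorem 1.1** [15, Corollary 3.1]. *Suppose that seminorms $p_\lambda$ $(\lambda\in\Lambda)$ generate the topology of a locally complete locally convex space, and that $\alpha_\lambda>0$. If $f$ is proper, bounded below and locally lower semicontinuous, and $x_0\in\operatorname{dom}f$, then some point $z$ satisfies*

(i) *$f(z)+\alpha_\lambda p_\lambda(z-x_0)\le f(x_0)$ for every $\lambda$;*

(ii) *each $x\ne z$ admits an index $\mu$ with $f(z)<f(x)+\alpha_\mu p_\mu(x-z)$.*

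Take $p_\lambda=|x_\lambda^*|$, where $x^*_\lambda$ runs through the unit sphere of $X^*$. However small the weights are, $\bigcap_\lambda\{\alpha_\lambda p_\lambda\le1\}$ is weakly bounded, so $\sup_\lambda\alpha_\lambda p_\lambda$ dominates a multiple of the norm. Since $\mu$ varies with $x$, statement (ii) may use the whole family. *Can $\mu$ be confined to a finite subfamily, or to a sequence along which the weights tend to zero?*

Some boundedness must be assumed: for $f(x)=(1+\|x\|)^{-1}$ the answer is negative whenever $\dim X=\infty$. We use the following terms.

**Definition 1.1.** A function $f:X\to(-\infty,+\infty]$ is *admissible* if it is proper, norm lower semicontinuous and bounded below, and $\operatorname{dom}f$ is bounded. A *weight* is a nonincreasing sequence $\alpha=(\alpha_n)$ with $\alpha_1>0$ and $\alpha_n\to0$. We say that $f$ satisfies $(E_\alpha)$ if for all $x_0\in\operatorname{dom}f$ and $\varepsilon>0$ there are $z\in X$ and $x_n^*\in B_{X^*}$ such that

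(i) $f(z)+\alpha_n|x_n^*(z-x_0)|\le f(x_0)+\varepsilon$ for every $n$;

(ii) each $x\ne z$ admits an $n$ with $f(z)<f(x)+\alpha_n|x_n^*(x-z)|$.

A point $z\in\operatorname{dom}f$ is an *$\alpha$-point* of $f$ if, for some bounded sequence $(x_n^*)$ in $X^*$,
$$f(z)\le f(x)+\sup_n\alpha_n|x_n^*(x-z)|,\qquad\forall x\in X.$$

Our positive results give $(E_\alpha)$, while our counterexamples exclude even $\alpha$-points.

Recall that $X$ has the Radon–Nikodým property (RNP) if each nonempty bounded set has slices of arbitrarily small diameter. It has the point of continuity property (PCP) if this holds with nonempty relatively weakly open subsets in place of slices. Linear perturbations are described by two classical results.

**Theorem 1.2** (Stegall [16]). *If $X$ has the RNP and $f$ is admissible, then there are $x^*\in X^*$ of arbitrarily small norm such that $f+x^*$ attains its minimum at exactly one point.*

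The case of extended real values follows from the real-valued one by considering $\min\{f,\inf f+1\}$ on a ball containing $\operatorname{dom}f$.

**Theorem 1.3** (Huff and Morris [10], Bourgain [1]). *A space without the RNP contains a nonempty bounded closed set on which no nonzero functional attains its supremum. It also contains a nonempty bounded weakly closed set without extreme points.*

Dilworth, Gartland, Kutzarova and Randrianarivony [5] have extended Bourgain's construction to arbitrary bounded nondentable sets. These results do not decide our question. For instance, the weakly closed bushes in [5] are weakly discrete, so each of their points is isolated by finitely many functionals.

Section 2 contains the tools. In Section 3 we show that finitely many seminorms suffice exactly when $X$ has the RNP, and we derive a drop theorem which also characterizes the RNP. In Section 4 we prescribe a strictly positive weight $\alpha$. All admissible functions then satisfy $(E_\alpha)$ exactly when $X$ contains no *ladder* (Definition 2.1), so the rate of decay of $\alpha$ is irrelevant. For comparison we show that weights depending on $f$ lead to the PCP. That statement is close to known perturbation principles [4,7,12], and we claim little novelty for it. In Section 5 we prove that the three classes of spaces are different.

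## 2. Ladders and remote sequences

Subspaces are assumed closed, and a *flat* is a translate of a subspace of finite codimension. We put $q_H(x)=\operatorname{dist}(x,H)$. Let $\mathcal T_n(X)$ be the set of operators $X\to\ell_\infty^n$ of norm at most one. It is compact for pointwise convergence. An Auerbach basis of $X/H$ shows that
$$\operatorname{codim}H\le n\ \Longrightarrow\ q_H\le n\|T(\cdot)\|\ \text{ for some }T\in\mathcal T_n(X).\tag{1}$$
For this and the other standard facts used below, see [6]. We also use an elementary observation.

$(*)$ If a nonempty open set $U$ is covered by finitely many closed sets, then one of them contains a nonempty open subset of $U$.

**Definition 2.1.** A *ladder* with constant $\delta>0$ is a sequence $(M_k)_{k\ge1}$ of nonempty subsets of $X$, with bounded union, such that whenever $x\in M_k$ and $\operatorname{codim}H\le k$, there is $y\in M_{k+1}\cap(x+H)$ with $\|y-x\|>\delta$.

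Summable errors can be absorbed by adding balls, as is usual in dentability arguments (compare [10]).

**Lemma 2.1.** *Let $A_k$ be nonempty sets with bounded union, and let $\eta_k>0$ with $\sum\eta_k\le\delta$. Suppose that whenever $x\in A_k$ and $\operatorname{codim}H\le k$, some $y\in A_{k+1}$ satisfies $\|y-x\|>2\delta$ and $q_H(y-x)<\eta_k$. Then $X$ contains a ladder. If the hypothesis holds for all $H$ of finite codimension, then $X$ fails the PCP.*

**Proof.** Put $\rho_k=\sum_{j<k}\eta_j$ and $M_k=A_k+\rho_kB_X$. Let $u=x+b$ with $x\in A_k$ and $\|b\|\le\rho_k$. Given $H$, choose $y$ as in the hypothesis and write $y-x=h+e$ with $h\in H$ and $\|e\|<\eta_k$. Then $\|h\|>\delta$ and $u+h=y+(b-e)\in M_{k+1}$. Under the stronger hypothesis, this shows that every nonempty relatively weakly open subset of $\bigcup M_k$ has diameter greater than $\delta$. $\square$

Given a ladder, call a flat $L$ *large* if it meets $M_k$ for some $k\ge\operatorname{codim}L$. It then meets $M_j$ for all $j\ge k$. The space $X$ itself is large.

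**Lemma 2.2.** *For every large flat $L$ and every $v\in X$ there is a large flat $L'\subset L$ such that $\|u-v\|>\delta/2$ for all $u$ in the weak\* closure of $L'$ in $X^{**}$.*

**Proof.** Choose $k>\operatorname{codim}L$ and points $x\in L\cap M_k$, $y\in L\cap M_{k+1}$ with $\|x-y\|>\delta$. One of them, say $w$, satisfies $\varphi(w-v)>\delta/2$ for some $\varphi\in B_{X^*}$. Take $L'=\{u\in L:\varphi(u)=\varphi(w)\}$. $\square$

**Definition 2.2.** Let $Y$ be a Banach space and $c>0$. A sequence $(P_k)$ of nonempty norm compact subsets of $2B_Y$ is *$c$-remote* if
$$\operatorname{dist}(u,Y)\ge c\quad\text{for every }u\in\bigcap_m\overline{\bigcup_{k\ge m}P_k}^{\,w^*}\subset Y^{**}.$$

The next lemma superposes countably many such sequences. It produces both of our main counterexamples.

**Lemma 2.3.** *For each $n\ge1$ let $(P_{n,k})_k$ be $c_n$-remote in $Y$. There are numbers $0<t_n\le4^{-n}$ and a weakly lower semicontinuous admissible function $f$ on $Y$ with the following properties.*

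(i) *The set $A=\operatorname{dom}f$ is weakly closed, and its weak and norm topologies agree.*

(ii) *For each $z\in A$ there are integers $k_n$ and points $a_n\in P_{n,k_n}$ such that*
$$f\big(z+t_n(a-a_n)\big)\le f(z)-2^{-n-k_n-1}\qquad(n\ge1,\ j>k_n,\ a\in P_{n,j}).\tag{2}$$

**Proof.** Choose $0<t_n\le 4^{-n}$ with $2\sum_{m>n}t_m<c_nt_n$. Let $\Omega_n=\{(k,a):a\in P_{n,k}\}\subset\mathbb N\times Y$, where $Y$ has its norm topology, and let $\Omega=\prod_n\Omega_n$. For $\sigma=((k_n,a_n))_n\in\Omega$ put
$$\pi(\sigma)=\sum_nt_na_n,\qquad h(\sigma)=\sum_n2^{-n-k_n}.$$
Both maps are continuous, $\pi$ into the norm topology.

We claim that a net $(\sigma^\iota)$ has a convergent subnet whenever $\pi(\sigma^\iota)$ converges weakly to some $x\in Y$. Pass to a universal subnet, and let $u_n\in2B_{Y^{**}}$ be the weak\* limit of $a_n^\iota$. By uniform convergence, $x=\sum t_nu_n$. For each $n$ there are two possibilities.

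*Case 1.* The net $k_n^\iota$ is eventually constant. Then $(k_n^\iota,a_n^\iota)$ converges in $\Omega_n$ by compactness, and $u_n\in Y$.

*Case 2.* The net $k_n^\iota$ tends to infinity. Then $\operatorname{dist}(u_n,Y)\ge c_n$.

If $n$ were the least index in Case 2, we would have $t_nc_n\le\operatorname{dist}(t_nu_n,Y)\le2\sum_{m>n}t_m$, which is false. This proves the claim.

By the claim, $\pi$ has compact fibres and takes closed sets to weakly closed sets, and (i) holds for $A=\pi(\Omega)$. Define $f(x)=\min\{h(\sigma):\pi(\sigma)=x\}$ on $A$, and $f=+\infty$ elsewhere. The sets $\{f\le r\}=\pi(\{h\le r\})$ are weakly closed. To obtain (2), take $\sigma$ realizing $f(z)$ and replace its $n$th coordinate by $(j,a)$. $\square$

If $Y$ is a subspace of $X$, we extend $f$ by $+\infty$. The extension is admissible and weakly lower semicontinuous on $X$.

## 3. Ekeland's variational principle with finitely many seminorms

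Let $Y$ be a separable Banach space without the RNP. Fix a nonempty closed convex set $C\subset B_Y$ and $\delta>0$ such that all slices of $C$ have diameter greater than $5\delta$. Let $K$ be the weak\* closure of $C$ in $Y^{**}$, and let $\mathcal U$ consist of the nonempty relatively weak\* open subsets of $\operatorname{ext}K$. For $U\in\mathcal U$ and $\eta>0$ put
$$K_U=\overline{\operatorname{co}}^{\,w^*}U,\qquad C(U,\eta)=\{x\in C:\operatorname{dist}(x,K_U)<\eta\}.$$

Lemma 3.1 and the nested construction in Lemma 3.3 adapt Bourgain's slicing method ([1], see also [5, Section 4]). Lemma 3.2 is what allows us to treat $n$ functionals at once, with a constant that stays fixed throughout the construction.

**Lemma 3.1.** *Let $U\in\mathcal U$ and $\eta>0$.*

(i) *The set $C(U,\eta)$ contains a slice of $C$, and its weak\* closure contains $K_U$.*

(ii) *For each finite-dimensional subspace $E\subset Y^{**}$ there is $e\in U$ with $\operatorname{dist}(e,E)>\delta$.*

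**Proof.** (i) Let $V$ be a weak\* neighborhood of a point $e\in U$. By Choquet's lemma, the weak\* open slices containing $e$ form a neighborhood base at $e$ in $K$. So there are $\varphi\in Y^*$ and $a<\varphi(e)$ with $K\cap\{\varphi>a\}\subset V$ and $\operatorname{ext}K\cap\{\varphi>a\}\subset U$. The Krein–Milman theorem gives
$$K=\operatorname{co}\big(K_U\cup(K\cap\{\varphi\le a\})\big).$$
Put $m=\max_K\varphi=\sup_C\varphi$ and $\theta=\min\{1,\eta/2\}$. Suppose that $x\in C$ and $\varphi(x)>m-\theta(m-a)$. If $x\notin K_U$, write $x=(1-\lambda)v+\lambda w$ with $v\in K_U$, $w\in K$ and $\varphi(w)\le a$. Then $\lambda<\theta$, so $\|x-v\|<\eta$. Thus $V\cap C(U,\eta)$ contains a slice of $C$. Since $e$ and $V$ were arbitrary and $C(U,\eta)$ is convex, (i) follows.

(ii) Otherwise finitely many closed balls of radius $2\delta$ cover $U$. They are weak\* closed, so by $(*)$ one of them contains some $U'\in\mathcal U$, and hence contains $K_{U'}$. Then $\operatorname{diam}C(U',\delta/2)\le5\delta$, contrary to (i). $\square$

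**Lemma 3.2.** *Let $n\ge1$ and $\gamma=\frac12(1+1/\delta)^{-n-1}$. Let $x\in C(U,\eta)$, $T\in\mathcal T_n(Y)$ and $\eta'>0$, and let $E\subset Y$ be a finite-dimensional subspace. Then there are $U'\in\mathcal U$ and $x'\in C(U',\eta')$ with*
$$U'\subset U,\qquad\|T(x'-x)\|<\eta,\qquad\operatorname{dist}(K_{U'},E)\ge\gamma.$$

**Proof.** Extend $T$ weak\* continuously to $Y^{**}$. Some $v\in\operatorname{co}U$ satisfies $\|Tv-Tx\|<\eta$. By Carathéodory's theorem there are $e_0,\dots,e_n\in U$ and convex coefficients $\lambda_i$ with
$$\Big\|\sum_i\lambda_iTe_i-Tx\Big\|<\eta.\tag{3}$$
This inequality persists when the $e_i$ move in small weak\* neighborhoods. Choosing them again one at a time by Lemma 3.1(ii), we may assume that
$$\operatorname{dist}\big(e_i,E+\operatorname{span}\{e_j:j<i\}\big)>\delta\qquad(0\le i\le n).$$

For convex coefficients $s_j$ and $w\in E$, put $N_i=\|\sum_{j=0}^ns_je_j-w\|+\sum_{j\ge i}s_j$. Then
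$$\delta s_i\le\Big\|\sum_{j\le i}s_je_j-w\Big\|\le N_{i+1},$$
so $N_i\le(1+1/\delta)N_{i+1}$. As $N_0\ge1$, we get $N_{n+1}\ge2\gamma$. Hence $\operatorname{co}\{e_0,\dots,e_n\}$ misses the weak\* closed convex set $E+\gamma B_{Y^{**}}$.

Separation yields $\varphi\in Y^*$ of norm one with $\varphi|_E=0$ and $\varphi(e_i)>\gamma$ for all $i$. Put $U'=U\cap\{\varphi>\gamma\}$. Then $\operatorname{dist}(K_{U'},E)\ge\gamma$ and $\sum\lambda_ie_i\in K_{U'}$. Now (3) and Lemma 3.1(i) provide $x'$. $\square$

**Lemma 3.3.** *For each $n\ge1$ there are $c>0$ and a $c$-remote sequence $(P_k)$ in $Y$ with the following property. If $a\in P_k$ and $Q:Y\to Y/H$ is a quotient map with $\operatorname{codim}H\le n$, then $Qa\in\operatorname{int}Q(P_j)$ for some $j>k$.*

**Proof.** Take increasing finite-dimensional subspaces $E_k$ with dense union in $Y$. With $\gamma$ as above, put
$$\rho=\gamma/2,\qquad\rho_k=\rho(1-2^{-k}),\qquad\eta_k=\rho\,2^{-k-2}/n.$$

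We construct finite families $\mathcal F_k$ of pairs $(x,U)$ with $x\in C(U,\eta_k)$. Begin with a single pair $(x,\operatorname{ext}K)$, where $x\in C$. For $(x,U)\in\mathcal F_k$ and each $T\in\mathcal T_n(Y)$, apply Lemma 3.2 with $\eta_k,\eta_{k+1},E_k$ to get a pair $(x',U')$. The resulting open sets $\{S:\|S(x'-x)\|<\eta_k\}$ cover $\mathcal T_n(Y)$. Keep the pairs belonging to a finite subcover. Doing this for every member of $\mathcal F_k$ defines $\mathcal F_{k+1}$.

Let $F_k$ be the set of first coordinates of $\mathcal F_k$, and put $P_k=F_k+\rho_kB_{E_k}$. The sets $G_k=\bigcup\{K_U:(x,U)\in\mathcal F_k\}$ are weak\* compact and decreasing, and $\operatorname{dist}(G_{k+1},E_k)\ge\gamma$. For $k\ge m$ we have $P_k\subset G_m+(\eta_m+\rho)B_{Y^{**}}$. So any $u$ as in Definition 2.2 satisfies $\operatorname{dist}(u,E_{m-1})\ge\gamma-\rho-\eta_m$ for all $m\ge2$. Letting $m\to\infty$ shows that $(P_k)$ is $\gamma/2$-remote.

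Now let $a=x_k+b$ with $x_k\in F_k$ and $\|b\|\le\rho_k$. By (1) and the construction, we can choose successively $x_{i+1}\in F_{i+1}$ with $q_H(x_{i+1}-x_i)\le n\eta_i$ for $i\ge k$. Then
$$\|Q(a-x_j)\|\le\rho_k+\sum_{i\ge k}n\eta_i=\rho_{k+1}\qquad(j>k).$$
The convex sets $Q(\rho_jB_{E_j})$ increase, and their union is dense in $\rho B_{Y/H}$. Since $Y/H$ is finite-dimensional, they contain $\rho_{k+2}B_{Y/H}$ for all large $j$. For these $j$ we have $Qa\in\operatorname{int}Q(P_j)$. $\square$

**Theorem 3.1.** *On every separable Banach space $Y$ without the RNP there is a weakly lower semicontinuous admissible function $f$, with domain $A$, such that:*

(i) *$A$ is nonempty, bounded and weakly closed, and its weak and norm topologies agree;*

(ii) *every continuous linear surjection $T:Y\to\mathbb R^m$ restricts to an open map $A\to\mathbb R^m$, so that $T(A)$ is open;*

(iii) *no $z\in A$ is a local minimum point of the restriction of $f$ to a flat through $z$.*

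**Proof.** Apply Lemma 2.3 to the sequences $(P_{n,k})_k$ given by Lemma 3.3 for $n=1,2,\dots$. This yields $f$ and (i).

Let $z\in A$, with $k_n$ and $a_n$ as in (2), and let $Q:Y\to Y/H$ be a quotient map of finite rank. For each $n\ge\operatorname{codim}H$ choose $j>k_n$ with $Qa_n\in\operatorname{int}Q(P_{n,j})$, and put
$$W_n=z+t_n(P_{n,j}-a_n).$$
By (2), $f<f(z)$ on $W_n$. In particular $W_n\subset A\cap(z+4t_nB_Y)$. Also $Q(W_n)$ is a neighborhood of $Qz$. Since $t_n\to0$, we obtain (ii). Since $W_n$ meets $z+H$, we obtain (iii). $\square$

**Theorem 3.2.** *For a Banach space $X$ the following are equivalent:*

(a) *$X$ has the RNP;*

(b) *every admissible function satisfies $(E_\alpha)$ for $\alpha=(1,0,0,\dots)$;*

(c) *every weakly lower semicontinuous admissible function has an $\alpha$-point for some finitely supported weight $\alpha$, which may depend on the function;*

(d) *every weakly lower semicontinuous admissible function has a finite local minimum on some flat.*

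**Proof.** Assume (a). Take $x^*$ from Theorem 1.2 and let $z$ minimize $f+x^*$. Then $f(z)<f(x)+|x^*(x-z)|$ for $x\ne z$, and
$$f(z)+|x^*(z-x_0)|\le f(x_0)+2\|x^*\|\operatorname{diam}(\operatorname{dom}f).$$
Taking $\|x^*\|$ small gives (b). Clearly (b) implies (c). An $\alpha$-point $z$ minimizes $f$ on $z+\bigcap_{\alpha_n>0}\ker x_n^*$, so (c) implies (d).

If (a) fails, then some separable subspace $Y$ fails the RNP [14]. A flat of $X$ through a point of $Y$ meets $Y$ in a flat of $Y$. Hence the function of Theorem 3.1 violates (d). $\square$

Write $D(a,B)=\operatorname{co}(\{a\}\cup B)$. In Daneš' drop theorem [3] the set $B$ can be enlarged by a small ball. Enlargement by a weak neighborhood is possible only under the RNP.

**Corollary 3.1.** *The space $X$ has the RNP if and only if the following holds. Whenever $A$ is nonempty, bounded and closed, $B$ is nonempty, bounded and convex, and $0$ is outside the weak closure of $A-B$, there are $a\in A$ and a convex weak $0$-neighborhood $V$ with $D(a,B+V)\cap A=\{a\}$.*

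**Proof.** Assume the RNP. Choose a weakly continuous seminorm $p$ with $p\ge1$ on $A-B$, and put $g(x)=\inf_{b\in B}p(x-b)$. By Theorem 1.2, $g+x^*$ attains its minimum over $A$ at some point $a$, for some $x^*$ with $|x^*|\le1/4$ on $A-B$. Let $V=\{p<1/4\}\cap\{|x^*|<1/4\}$. On $B+V$ we have
$$g+x^*\le x^*(a)+3/4<(g+x^*)(a).$$
By convexity, $g+x^*<(g+x^*)(a)$ on $D(a,B+V)\setminus\{a\}$. So this set misses $A$.

If the RNP fails, take $A\subset Y\subset X$ as in Theorem 3.1, and $B=\{b\}$ with $b\in Y\setminus A$. Given $a\in A$ and $V$, choose a subspace $H$ of finite codimension in $Y$ with $H\subset V$ and $b-a\notin H$. By Theorem 3.1(ii), $A$ meets $a+t(b-a)+H$ for small $t>0$. This set lies in $D(a,B+V)\setminus\{a\}$. $\square$

## 4. Ekeland's variational principle with weights tending to zero

The next two lemmas follow the usual scheme for proving Stegall's principle; see Lassonde and Revalski [12]. Here we also keep track of codimensions.

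**Lemma 4.1.** *Let $g$ be admissible, $\varepsilon>0$ and $r_k>0$ $(k\ge1)$. If $X$ contains no ladder, then there are $t>0$ and a function*
$$h=g+\sum_{k=1}^mr_kq_{H_k}(\cdot-x_k),\qquad m\ge0,\quad x_k\in\operatorname{dom}g,\quad\operatorname{codim}H_k\le k,\tag{4}$$
*such that $\operatorname{diam}\{h<\inf h+t\}\le\varepsilon$. If $X$ has the PCP, the same holds with the $H_k$ required only to have finite codimension.*

**Proof.** Suppose the conclusion fails. Let $\mathcal G_k$ consist of the functions (4) with $m=k-1$. Put $\eta_k=2^{-k-2}\varepsilon$ and
$$A_k=\bigcup_{h\in\mathcal G_k}\{h<\inf h+r_k\eta_k\}\subset\operatorname{dom}g.$$

Let $x\in A_k$, with corresponding function $h$, and let $\operatorname{codim}H\le k$. Then $h'=h+r_kq_H(\cdot-x)$ belongs to $\mathcal G_{k+1}$, and $\inf h'\le h(x)<\inf h+r_k\eta_k$. Choose $0<t\le r_{k+1}\eta_{k+1}$ with $\inf h'+t\le\inf h+r_k\eta_k$.

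The set $\{h'<\inf h'+t\}$ has diameter greater than $\varepsilon$, so it contains a point $y$ with $\|y-x\|>\varepsilon/2$. We have $y\in A_{k+1}$ and
$$r_kq_H(y-x)=h'(y)-h(y)<r_k\eta_k.$$
Lemma 2.1 with $\delta=\varepsilon/4$ now gives a contradiction. For the second assertion, allow all finite codimensions throughout. $\square$

**Lemma 4.2.** *Let $f$ be admissible, $\varepsilon>0$ and $r_{j,k}>0$ $(j,k\ge1)$. If $X$ contains no ladder, then there are subspaces $H_{j,k}$ of codimension at most $k$ and a point $z$ such that $f(z)<\inf f+\varepsilon$ and*
$$f(z)<f(x)+\sum_{j,k}r_{j,k}\,q_{H_{j,k}}(x-z),\qquad\forall x\ne z.\tag{5}$$
*If $X$ has the PCP, the same holds with subspaces of finite codimension.*

**Proof.** Put $d=\operatorname{diam}(\operatorname{dom}f)$, $g_0=f$ and $t_0=\varepsilon$. At step $j\ge1$ choose $0<s_{j,k}\le r_{j,k}$ with
$$d\sum_ks_{j,k}\le2^{-j-1}\min_{i<j}t_i.$$
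Apply Lemma 4.1 to $g_{j-1}$, $1/j$ and $(s_{j,k})_k$. Call the resulting function, number and subspaces $g_j$, $t_j$ and $H_{j,k}$, and put $H_{j,k}=X$ for unused $k$.

The increasing limit $g$ of the $g_j$ is admissible, and $g_j\le g\le g_j+t_j/2$. Therefore
$$\{g<\inf g+t_j/2\}\subset\{g_j<\inf g_j+t_j\}\qquad(j\ge0).$$
So every minimizing sequence for $g$ is Cauchy, and $g$ has a unique minimum point $z$. The case $j=0$ gives $f(z)<\inf f+\varepsilon$. The inequality $g(z)<g(x)$ and the triangle inequality give (5). $\square$

**Theorem 4.1.** *For a Banach space $X$ the following are equivalent:*

(a) *$X$ contains no ladder;*

(b) *for every strictly positive weight $\alpha$, all admissible functions satisfy $(E_\alpha)$;*

(c) *there is a weight $\alpha$ such that every weakly lower semicontinuous admissible function has an $\alpha$-point.*

**Proof.** (a) $\Rightarrow$ (b). Given $f$ and $\varepsilon$, choose $0<\theta\le1$ with $\theta\alpha_1\operatorname{diam}(\operatorname{dom}f)\le\varepsilon$. Partition $\mathbb N$ into sets $I_{j,k}$, where $I_{j,k}$ has $k$ elements. Apply Lemma 4.2 with
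$$r_{j,k}=2^{-j-k}\,\frac\theta k\,\min_{n\in I_{j,k}}\alpha_n.$$
By (1) there are $x_n^*\in\theta B_{X^*}$ with $\theta q_{H_{j,k}}\le k\max_{n\in I_{j,k}}|x_n^*|$. The sum in (5) is then at most $\sup_n\alpha_n|x_n^*(x-z)|$. This gives (ii) of $(E_\alpha)$, and (i) holds with $2\varepsilon$ in place of $\varepsilon$.

(b) $\Rightarrow$ (c) is clear.

(c) $\Rightarrow$ (a). Let $(M_k)$ be a ladder with constant $\delta$. After scaling, it lies in $B_X$. Let $\alpha$ be any weight, and choose positive integers $m_k$ with $\alpha_{m_k+1}\le2^{-k}$.

We construct finite families $\mathcal F_k$ of pairs $(x,L)$, where $L$ is a flat and
$$x\in L\cap M_l\quad\text{for some }l\ge\operatorname{codim}L+m_k.\tag{6}$$
Begin with a single pair $(x,X)$, where $x\in M_{m_1}$. Suppose $\mathcal F_1,\dots,\mathcal F_k$ are defined, with sets of first coordinates $F_1,\dots,F_k$. Put $E_k=\operatorname{span}(F_1\cup\dots\cup F_k)$, and let $Z_k$ be a finite $1/k$-net in $kB_{E_k}$.

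Fix $(x,L)\in\mathcal F_k$. For each $T\in\mathcal T_{m_k}(X)$ the flat $L\cap(x+\ker T)$ is large, by (6). Repeated use of Lemma 2.2 gives a large flat $L'$ inside it whose weak\* closure is at distance at least $\delta/2$ from $Z_k$. Choose $x'$ so that $(x',L')$ satisfies (6) for $k+1$. Since $T(x'-x)=0$, the open sets $\{S:\|S(x'-x)\|<2^{-k}\}$ obtained in this way cover $\mathcal T_{m_k}(X)$. Taking a finite subcover for each $(x,L)$ defines $\mathcal F_{k+1}$. Thus
$$\forall x\in F_k\ \ \forall T\in\mathcal T_{m_k}(X)\ \ \exists x'\in F_{k+1}:\quad\|T(x'-x)\|<2^{-k}.\tag{7}$$

Let $Y$ be the closure of $\bigcup E_k$, and regard $Y^{**}$ as a subspace of $X^{**}$. All $F_j$ with $j>k$ lie in the union of the finitely many flats of $\mathcal F_{k+1}$, and $\bigcup Z_k$ is dense in $Y$. Hence $(F_k)$ is $\delta/2$-remote in $Y$. Let $f$ be given by Lemma 2.3 with $P_{n,k}=F_k$ for every $n$.

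Take $z\in\operatorname{dom}f$, with $k_n$ and $a_n$ as in (2). Let $p=\sup_i\alpha_i|x_i^*|$, where $\|x_i^*\|\le R$ for some $R>0$. Fix $n$ and write $k=k_n$. Applying (7) to $a_n$ and $T=(x_i^*/R)_{i\le m_k}$, we find $a\in F_{k+1}$ with
$$p(a-a_n)\le R\max\{\alpha_12^{-k},\,2\alpha_{m_k+1}\}\le R(\alpha_1+2)2^{-k}.$$
For $x=z+t_n(a-a_n)$, inequality (2) gives
$$f(x)+p(x-z)\le f(z)+2^{-k}\big(4^{-n}R(\alpha_1+2)-2^{-n-1}\big).$$
The right side is less than $f(z)$ when $n$ is large. So $f$ has no $\alpha$-point. $\square$

**Theorem 4.2.** *For a Banach space $X$ the following are equivalent:*

(a) *$X$ has the PCP;*

(b) *each admissible $f$ satisfies $(E_\alpha)$ for some weight $\alpha$ depending on $f$;*

(c) *each admissible $f$ has an $\alpha$-point for some weight $\alpha$ depending on $f$.*

**Proof.** (a) $\Rightarrow$ (b). For each $m\ge1$ apply Lemma 4.2 with $\varepsilon=1/m$ and $r_{j,k}=4^{-j-k}/m$. Choose finite sets $\Phi_{j,k}\subset B_{X^*}$ with $q_{H_{j,k}}\le2\max_{\varphi\in\Phi_{j,k}}|\varphi|$. List the sets $2^{1-j-k}m^{-1}\Phi_{j,k}$ one after another as a sequence $(\psi_n^m)_n$. This sequence is norm null and bounded by $1/m$, and the sum in (5) is at most $\sup_n|\psi_n^m(x-z)|$. The formula
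$$\alpha_n=1/n+\sup\{\|\psi_l^m\|:m\ge1,\ l\ge n\}$$
defines a weight. Taking $x_n^*=\psi_n^m/\alpha_n$ with $m$ large proves $(E_\alpha)$.

(b) $\Rightarrow$ (c) is clear.

(c) $\Rightarrow$ (a). Suppose that all nonempty relatively weakly open subsets of a nonempty bounded set $M$ have diameter greater than $6\delta>0$. Each $x\in M$ lies in the weak closure of $\{y\in M:\|y-x\|>3\delta\}$. By Kaplansky's theorem it lies in the weak closure of a countable subset of this set. Iterating, we get a set $\{v_1,v_2,\dots\}$ whose nonempty relatively weakly open subsets have diameter greater than $3\delta$. Its norm closure $G$ has the same property. By $(*)$, no nonempty relatively weakly open subset of $G$ is covered by finitely many closed balls of radius $\delta$.

Put $f(x)=\max\{1/j:\|x-v_j\|<\delta\}$ on $G$, and $f=+\infty$ elsewhere. This function is admissible. Suppose $f(z)=1/j$. For any weight $\alpha$ and bounded sequence $(x_n^*)$, the seminorm $p=\sup\alpha_n|x_n^*|$ is weakly continuous on bounded sets. So some $x\in G$ satisfies $p(x-z)<1/j-1/(j+1)$ and $\|x-v_i\|>\delta$ for all $i\le j$. Then $f(x)+p(x-z)<f(z)$. $\square$

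## 5. The three variational principles are not equivalent

Theorems 3.2, 4.1 and 4.2 show that the RNP excludes ladders, and that a space without ladders has the PCP. We now show that neither implication can be reversed.

Let $\Delta$ be a rooted tree in which each node has a finite, nonzero number of children. Write $|t|$ for the level of $t$. A segment is a finite order interval in $\Delta$. The James tree space $JT(\Delta)$ is the completion of the finitely supported functions on $\Delta$ under
$$\|\xi\|^2=\sup\sum_i\Big(\sum_{t\in S_i}\xi(t)\Big)^2,$$
where the supremum is over finite families of disjoint segments $S_i$.

The unit vectors $e_t$, listed level by level, form a monotone boundedly complete basis. Hence $X_\Delta=\overline{\operatorname{span}}\{e_t^*\}$ satisfies $X_\Delta^*=JT(\Delta)$. For $u\in X_\Delta^{**}$ write $u(t)=u(e_t)$. The elements of $X_\Delta$ belong to $c_0(\Delta)$. Along an antichain, both $(e_t)$ and $(e_t^*)$ are isometrically equivalent to an orthonormal system.

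For the dyadic tree the next lemma is due to Lindenstrauss and Stegall [13, Theorem 1]. We include the standard argument because we need another tree as well.

**Lemma 5.1.** *Every $u\in X_\Delta^{**}$ has a limit along each branch. If all these limits vanish, then $u\in X_\Delta$.*

**Proof.** Restriction to a branch $\beta$ is a contractive projection of $JT(\Delta)$ onto James' space. The dual of that space is the direct sum of $\overline{\operatorname{span}}\{e_t^*:t\in\beta\}$ and the multiples of the summation functional [11]. So the limit along $\beta$ exists. If it is zero, the restrictions of $u$ to the tails of $\beta$ tend to zero in norm.

Assume all the limits vanish. Let $u^t$ be the restriction of $u$ to the subtree with root $t$, and $u_N$ its restriction to the levels $\ge N$. Subtrees with incomparable roots span an $\ell_2$-sum. Thus $\sum\|u^s\|^2\le\|u\|^2$, where $s$ runs over the nodes outside $\beta$ with parent in $\beta$. Together with the first paragraph, this gives $\|u^t\|\to0$ along $\beta$. Since $\|u^t\|$ is nonincreasing along branches, König's lemma gives
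$$\max_{|t|=M}\|u^t\|\to0\qquad(M\to\infty).\tag{8}$$

Suppose that the nonincreasing sequence $\|u_N\|$ has limit $d>0$. Choose $N$ with $\|u_N\|<1.1d$, and a unit vector $\xi$ supported on levels $N\le|t|<N'$ with $u(\xi)>0.9d$. For $M>N'$ we have $\|u_M\|^2=\sum_{|t|=M}\|u^t\|^2$. So there is a unit vector $\zeta=\sum_{|t|=M}\zeta_t$ with $u(\zeta)>0.9d$, where $\zeta_t$ is supported on the subtree with root $t$ and $\|\zeta_t\|=\|u^t\|/\|u_M\|$.

A segment meeting the supports of both $\xi$ and $\zeta$ passes through level $N'$. If that level has $\nu$ nodes, then
$$\|\xi+\zeta\|^2\le2+2\nu\max_t\|\zeta_t\|.$$
Letting $M\to\infty$ and using (8), we get $1.8d\le1.1\sqrt2\,d$, which is false. Hence $\|u_N\|\to0$, and $u\in X_\Delta$. $\square$

**Theorem 5.1.** *If $\Delta$ is the dyadic tree, then $X_\Delta$ fails the RNP but contains no ladder.*

**Proof.** The failure of the RNP is well known (see [2,8]). Suppose that $(M_k)$ is a ladder in the unit ball, with constant $\delta$.

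*Claim.* For every large flat $L$ and $\theta>0$ there are a large flat $L'\subset L$ and an integer $N$ such that
$$|x(t)|\le\theta\quad\text{whenever }k\ge N,\ x\in L'\cap M_k,\ |t|\ge N.$$

Suppose the claim fails for $L$ and $\theta$. We construct large flats $L=L_0\supset L_1\supset\cdots$ and nodes $s_i\le t_i$. At step $i$ take $N>\operatorname{codim}L_{i-1}+4$, with also $N>|t_{i-1}|+1$ if $i>1$. There are $k\ge N$, $x_i\in L_{i-1}\cap M_k$ and $s_i$ with $|s_i|\ge N$ and $|x_i(s_i)|>\theta$. Since $x_i\in c_0(\Delta)$, there is a maximal node $t_i\ge s_i$ with $|x_i(t_i)|>\theta/2$.

Let $L_i$ consist of the points of $L_{i-1}$ that agree with $x_i$ at $s_i$, at $t_i$ and at the two children of $t_i$. This flat contains $x_i$ and has codimension at most $k$, so it is large.

Let $u\in X_\Delta^{**}$ be a weak\* cluster point of $(x_i)$. Then $|u(s_i)|>\theta$ and $|u(t_i)|>\theta/2$, while $|u|\le\theta/2$ at both children of $t_i$. By Ramsey's theorem, infinitely many of the distinct nodes $t_i$ form an antichain or a chain. An antichain is impossible, because $u$ is square summable on antichains. In the case of a chain, the branch containing it passes through the corresponding $s_i$ and through a child of each corresponding $t_i$. Then $u$ has no limit along that branch, contrary to Lemma 5.1. The claim follows.

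Let $(v_j)$ be dense in $X_\Delta$. Apply alternately the claim with $\theta=1/j$ and Lemma 2.2 with $v=v_j$. This gives decreasing large flats $L^j$ and integers $N_j$ for which both conclusions hold. Choose $y_j\in L^j\cap M_{k_j}$ with $k_j\ge\max_{i\le j}N_i$, and let $w$ be a weak\* cluster point of $(y_j)$.

We have $|w(t)|\le1/j$ for $|t|\ge N_j$, so $w\in X_\Delta$ by Lemma 5.1. But $\|w-v_j\|>\delta/2$ for every $j$, which contradicts the density of $(v_j)$. $\square$

**Theorem 5.2.** *If each node of level $k$ in $\Delta$ has $16^{k+1}$ children, then $X_\Delta$ has the PCP and contains a ladder.*

**Proof.** Suppose that all nonempty relatively weakly open subsets of a nonempty bounded set $M\subset X_\Delta$ have diameter greater than $2\delta>0$. Let $(v_j)$ be dense in $X_\Delta$. We can choose decreasing nonempty relatively weakly open sets $V_j\subset M$, integers $N_j\ge j$ and functionals $\varphi_j$ of norm one such that
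$$\max_{|t|=N_j}|x(t)|<1/j\quad\text{and}\quad\varphi_j(x-v_j)>\delta,\qquad\forall x\in V_j.$$
The first condition can be met because levels are finite and $M\subset c_0(\Delta)$. The second can then be met by the assumption on diameters.

Let $u$ be a weak\* cluster point of a sequence $y_j\in V_j$. All its branch limits vanish, so $u\in X_\Delta$ by Lemma 5.1. Yet $\|u-v_j\|\ge\delta$ for all $j$. This contradiction proves the PCP.

Now put $x_s=\sum_{t\le s}e_t^*$ and $A_k=\{x_s:|s|=k\}$ for $k\ge1$. These sets lie in the unit ball. Let $|s|=k$ and $\operatorname{codim}H\le k$, and take $T\in\mathcal T_k(X_\Delta)$ as in (1). The children $t$ of $s$ form an antichain, so $\sum_t\|Te_t^*\|^2\le k$. Hence one of them satisfies
$$q_H(x_t-x_s)=q_H(e_t^*)\le k^{3/2}4^{-k-1}<2^{-k-2}.$$
Since $\|x_t-x_s\|=1$, Lemma 2.1 applies with $\delta=1/4$ and $\eta_k=2^{-k-2}$. $\square$

**Remark 5.1.** For admissible functions, the question raised after Theorem 1.1 therefore has three different answers. Finite families of seminorms correspond to the RNP. Positive null weights fixed in advance correspond to the absence of ladders, whatever their rate of decay. Null weights chosen after the function correspond to the PCP.

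**Remark 5.2.** In Theorems 3.2 and 4.1 it is enough to test weakly lower semicontinuous functions. The counterexample in Theorem 4.2 is only norm lower semicontinuous, and we make no such assertion there.
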